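# Under Nonuniform ETH, Image Space Branch-and-Bound Is Nearly Optimal for Every Generalized Minimax Objective of Linear Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization over a polytope of a function $F$ of $p$ linear ratios with values in $[1,2^p]$. Here $F$ is a maximum of arbitrarily many sums of nonnegative nondecreasing univariate functions, and it grows at most linearly under scaling. The class contains the minimax objective, the sum of ratios and every monotone norm. We give one image space branch-and-bound algorithm that is nearly optimal for each such objective separately, assuming the nonuniform exponential time hypothesis (ETH). If any algorithm attains the approximation factor $\alpha$ in time $T(p)$ times a polynomial in the input length, then ours attains $(1+\epsilon)\alpha$ with $(pT(p))^{O(\log^2p)}$ linear programs, for every fixed $\epsilon>0$. This follows from two unconditional theorems: a single parameter of $F$ bounds the size of the search, and also gives a number of Boolean variables that can be encoded in instances with objective $F$. Under the same hypothesis we determine for every such $F$, up to a constant factor, the best approximation factor attainable in nonuniform polynomial time of a given degree.

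**Key words:** *minimax linear fractional programming, global optimization, image space branch-and-bound, container method, computational complexity*

**Mathematics Subject Classification:** *90C26, 90C32, 90C60*

## 1 Introduction

The subject of this paper is the generalized minimax linear fractional programming problem

$$
\text{(GMFP)}:\quad \begin{cases}\min & F(r(x))=\max\limits_{j\in J}\ \sum\limits_{i=1}^p\varphi_{ij}(r_i(x)),\qquad r_i(x)=\dfrac{f_i(x)}{g_i(x)},\\ \text{s.t.} & x\in D,\end{cases}
$$

where $p\ge2$, $D$ is a nonempty polytope given by rational inequalities, and $f_i,g_i$ are rational affine functions with $g_i>0$ on $D$. The image $r(D)$ lies in the rectangle $\Omega=[1,R]^p$, for an integer $R\ge2$. We call $F$ *admissible* if the following hold.

- **(A1)** Each $\varphi_{ij}$ is nonnegative and nondecreasing. The index set $J$ may be infinite, but the maximum is attained and positive at every point of $\Omega$.
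- **(A2)** $F(z)\le\lambda F(y)$ whenever $y,z\in\Omega$, $\lambda\ge1$ and $z\le\lambda y$.

All objectives below are admissible. We regard $F$ as fixed. An *instance* consists of $D$ and the ratios, and $L$ denotes its binary length. A point $x\in D$ is *$\alpha$-optimal* if $F(r(x))$ is at most $\alpha$ times the minimum.

The choice $F(y)=\max_iy_i$ gives the minimax linear fractional program. Sums of ratios, maxima of nonnegatively weighted sums, and all monotone norms are also admissible. Absolute error criteria are covered for many convex and nonconvex objectives; see Remark 2.4.

A standard approach to such problems is to search the space of the $p$ ratio values. It is used in the image space analysis of Falk and Palocsay [11] and in the monotonic method of Phuong and Tuy [23]. Approximation schemes for fixed $p$ appear in [6, 22]. Jiao, Ma and Shang [16] gave an image space branch-and-bound algorithm for the minimax objective, with an iteration bound exponential in $p$. Their bound counts the cells of a grid and takes no account of the objective. Yet the objective matters greatly. The minimax problem is quasiconvex and can be solved by parametric and interior-point methods [5, 13], whereas the sum of ratios is NP-hard [21]. This leaves two questions. Which property of $F$ determines the complexity? For which $F$ can an algorithm do much better than a search in the image space?

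The closest lower bounds that we know concern a single objective. For the weight of a satisfying assignment of a monotone circuit, see Dinur and Safra [7], Alekhnovich and Razborov [1], Marx [20], and Guruswami et al. [14]. Eickmeyer, Grohe and Grüber [8] transferred such results to systems of linear inequalities. Esmer et al. [9, 10] proved that covering families give optimal exponential-time approximations for minimum cardinality and minimum weight, when feasibility is known only through a membership oracle. We know of no earlier result that matches algorithms and hardness for every objective in a class such as ours.

We answer both questions up to polylogarithmic factors in the exponent, the second under a complexity hypothesis. For $\alpha>1$, let the *box number* $N_F(\alpha)$ be the least $N$ such that, for every $a$, the level set $\{y\in\Omega:F(y)\le a\}$ can be covered by at most $N$ boxes $\{y:y\le z\}$ with $z\in\Omega$ and $F(z)\le\alpha a$. For the minimax objective, $N_F(\alpha)=1$.

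Let $0<\epsilon\le1$ and $\Lambda=\log(2p\epsilon^{-1}\log R)$, with logarithms to base 2. We define an integer $h=h(F,\alpha,\epsilon)$ and prove the following.

(1) A deterministic image space branch-and-bound algorithm finds a $(1+\epsilon)\alpha$-optimal point with $2^{O((h+1)\Lambda^2/\epsilon^2)}$ linear programs. It uses $F$ only through an oracle and need not know $h$. Moreover,

$$h\le\log N_F(\alpha),\qquad \log N_F((1+\epsilon)\alpha)=O\big((h+1)\Lambda^2/\epsilon^2\big).$$

(2) Satisfiability of Boolean circuits with $h$ inputs reduces to finding an $\alpha$-optimal point for this same $F$. The reduction runs in randomized polynomial time, given a short advice string that depends only on $F,\alpha,\epsilon$.

(3) Assume the nonuniform ETH, let $R\le2^p$ and fix $\epsilon$. Then our algorithm matches every other algorithm for $F$, up to a factor $1+\epsilon$ in accuracy and a factor $O(\log^2p)$ in the exponent. Box numbers also determine, up to a constant factor, the best approximation in nonuniform polynomial time of a given degree.

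Statements (1) and (2) are unconditional. In form, the result resembles Marx's theorem [19] that, under ETH, treewidth nearly determines the complexity of binary constraint satisfaction on every class of graphs.

Our branching rule adapts the container method of Kleitman and Winston [17], Balogh, Morris and Samotij [3], and Saxton and Thomason [24]. Measuring progress by the probability that a random set is independent is in the spirit of Campos and Samotij [4]. A covering bound of similar shape holds for partial concept classes [2]. The reduction iterates the hashing construction of [20] along a randomly labelled tree, and it uses the second moment method on trees [18].

Section 2 discretizes the problem and defines $h$. Section 3 gives the algorithm and proves its correctness. Section 4 proves the upper and lower bounds. Section 5 derives the optimality statements, and Section 6 concludes.

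## 2 Discretized Problem and Its Linear Subproblems

Fix $F$, $\alpha>1$ and $0<\epsilon\le1$. Put $\gamma=1/\lceil6/\epsilon\rceil$ and $\sigma=1-\gamma/8$, so that

$$\frac{(1+\gamma)^3}{1-\gamma}\le1+6\gamma\le1+\epsilon.\tag{2.1}$$

Let $M$ be the least integer with $(1+\gamma)^M\ge R$. Define the grid

$$\tau_v=\min\{(1+\gamma)^v,R\}\quad(0\le v\le M),\qquad \Gamma=\{\tau_0,\dots,\tau_M\}^p.$$

Then $M=O(\epsilon^{-1}\log R)$ and $|\Gamma|\le2^{pM}$. For $y\in\Omega$, let $\lceil y\rceil$ be the least grid point above $y$. By (A2), $F(\lceil y\rceil)\le(1+\gamma)F(y)$.

For $z\in\Gamma$, the image $r(D)$ meets the box below $z$ exactly when the following linear system is feasible:

$$\mathrm{LP}(z):\qquad f_i(x)\le z_i\,g_i(x)\quad(i=1,\dots,p),\qquad x\in D.$$

This is the usual level test for the weighted minimax problem $\min_x\max_ir_i(x)/z_i$.

Write $\vee$ (join) and $\wedge$ for the coordinatewise maximum and minimum, and $\mathbf 1$ for the all-ones vector. A grid point is *elementary* if at most one of its coordinates differs from 1. Let $V$ be the set of elementary points, and put $q=|V|=pM+1$. Then $\log q=O(\Lambda)$. Every grid point is the join of the elementary points below it. An elementary point that lies below the join of a nonempty set of grid points lies below one of them.

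For a probability distribution $\rho$ on $V$ and $y\in\Omega$, put $\rho[y]=\sum_{e\le y}\rho(e)$. For a level $a>0$, put $\bar a=(1+\gamma)\alpha a$. Given $a$ and $\rho$, define

$$P_k(s)=\Pr\big[F(s\vee Y_1\vee\dots\vee Y_k)\le a\big]\qquad(s\in\Gamma,\ k\ge0),$$

where $Y_1,\dots,Y_k$ are independent samples from $\rho$.

**Definition 2.1.** The distribution $\rho$ is *$a$-separating* if $\rho[y]\le1-\gamma$ for all $y\in\Omega$ with $F(y)\le\bar a$. Let $d$ be the largest integer for which some level $a$ and some $a$-separating $\rho$ satisfy

$$P_k(\mathbf 1)\ge\sigma^k\qquad(k=1,\dots,d),$$

with $d=0$ if no positive integer has this property. Put $h=\lfloor\gamma d/32\rfloor$.

Thus $d$ is large when many random lower bounds on the ratios are compatible with the level $a$, although every acceptable box misses a fixed fraction of them. The $a$-separating distributions form a convex set.

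The algorithm uses an oracle which, given $z$, returns the terms $\varphi_{ij}(z_i)$, $i=1,\dots,p$, of a maximizing index $j$. Let $\rho^z$ be the following distribution on $V$: choose $i$ with probability $\varphi_{ij}(z_i)/F(z)$, and take the point that equals $z_i$ in coordinate $i$ and 1 elsewhere.

**Lemma 2.2.** *We have $\rho^z[z]=1$, and $\rho^z[y]\le F(y)/F(z)$ for every $y\in\Omega$. In particular, $\rho^z$ is $a$-separating if $F(z)>\bar a/(1-\gamma)$.*

*Proof.* The first claim is immediate. By (A1),

$$F(z)\rho^z[y]=\sum_{i:\,z_i\le y_i}\varphi_{ij}(z_i)\le\sum_{i=1}^p\varphi_{ij}(y_i)\le F(y).\qquad\square$$

**Theorem 2.3.** *The number $d$ is finite, and $h\le\min\{\log N_F(\alpha),\,pM\}$.*

*Proof.* Let $\rho$ be $a$-separating with $P_k(\mathbf 1)\ge\sigma^k$. Let $Z$ be a set of points with $F\le\bar a$ whose boxes cover all grid points with $F\le a$. Then

$$\sigma^k\le P_k(\mathbf 1)\le\sum_{z\in Z}\rho[z]^k\le|Z|(1-\gamma)^k.$$

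Since $(1-\gamma)/\sigma\le e^{-7\gamma/8}$, we get $7\gamma k/8\le\ln|Z|$. We may take for $Z$ either a cover from the definition of $N_F(\alpha)$, or the grid points with $F\le a$ themselves. $\square$

**Remark 2.4.** Let $f$ be a function on $[0,1]^p$ with $f(0)=0$. Suppose that for each $z$ there are weights $w_i(z)\ge0$ of sum at most 1 with

$$f(z)-f(y)\le\sum_iw_i(z)\max\{z_i-y_i,0\}\qquad\text{for all }y.$$

Subgradients supply such weights if $f$ is the restriction of a nondecreasing convex function on $\mathbb R^p$ that is 1-Lipschitz in the maximum norm. They also exist for any smooth $f$, convex or not, with $0\le\partial_if\le w_i$ and $\sum_iw_i\le1$. On $[1,2]^p$ put

$$F(y)=2+f(y-\mathbf 1)=\max_z\Big\{2+f(z)-\sum_iw_i(z)z_i+\sum_iw_i(z)\min\{y_i-1,z_i\}\Big\}.$$

This representation gives (A1), and $2\le F\le3$. If $z\le\lambda y$ with $\lambda\ge1$, then $F(z)-F(y)\le2(\lambda-1)$, which gives (A2). A relative error $\epsilon$ for $F$ is an absolute error between $2\epsilon$ and $3\epsilon$ for $f$.

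## 3 Algorithm and Its Convergence Analysis

We first give a branching rule that removes a fixed fraction of the mass of any separating distribution. We then give the algorithm, which improves the distribution by averaging whenever branching on it is not enough.

### 3.1 Branching rule

Let $\rho$ be $a$-separating, and let $k\ge1$ be least with $P_k(\mathbf 1)<\sigma^k$. By Definition 2.1, $k\le d+1$.

Call a sequence $e_1,\dots,e_l$ in $V$, with $0\le l\le k$, a *fingerprint* if the point $s=\mathbf 1\vee e_1\vee\dots\vee e_l$ satisfies $P_{k-l}(s)<\sigma^{k-l}$. For each fingerprint with $l<k$, form the set

$$E=\{e\in V:\ P_{k-l-1}(s\vee e)\ge\sigma^{k-l-1}\}.$$

If $E$ is nonempty, put its join into the family $\mathcal C(\rho)$. Enumerating sequences computes $k$ and $\mathcal C(\rho)$ with $q^{O(d+1)}$ oracle calls and arithmetic operations.

**Lemma 3.1.** *The family $\mathcal C(\rho)$ has fewer than $q^{d+1}$ members, and each member $c$ satisfies $\rho[c]<\sigma$. Every $y\in\Gamma$ with $F(y)\le a$ lies below a member.*

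*Proof.* There are at most $1+q+\dots+q^{k-1}<q^{d+1}$ sequences of length less than $k$.

Each function $P_m$ is nonincreasing, so $E$ is closed downward in $V$. Hence $E$ is exactly the set of elementary points below its join $c$. Therefore

$$\sigma^{k-l}>P_{k-l}(s)=\sum_{e\in V}\rho(e)P_{k-l-1}(s\vee e)\ge\rho[c]\,\sigma^{k-l-1},$$

which gives $\rho[c]<\sigma$.

Now let $y\in\Gamma$ with $F(y)\le a$. The empty sequence is a fingerprint. Take a longest fingerprint whose members all lie below $y$. Its join $s$ has $P_0(s)=1$, so its length is less than $k$. By maximality, every elementary $e\le y$ belongs to the corresponding set $E$. Thus $E$ is nonempty and $y$ lies below its join. $\square$

### 3.2 Image space branch-and-bound algorithm

Fix a level $a$. The procedure $\mathrm{Search}(z,t)$, for $z\in\Gamma$ and an integer $t\ge0$, either stops the algorithm, returns "empty", or returns a distribution on $V$.

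**Step 1 (bounding).** Solve $\mathrm{LP}(z)$. If it is infeasible, return "empty". If it has a solution $x$ and $F(z)\le\bar a/(1-\gamma)$, stop the whole algorithm and output $x$.

**Step 2 (choice of distribution).** If $t=0$, return $\rho^z$. Otherwise call $\mathrm{Search}(z,t-1)$. If this call returns "empty", return "empty". If not, let $\rho$ be the distribution it returns.

**Step 3 (branching).** Call $\mathrm{Search}(c\wedge z,t-1)$ for each $c\in\mathcal C(\rho)$.

**Step 4 (averaging).** If one of these calls returns a distribution $\rho'$, return $(\rho+\rho')/2$. Otherwise return "empty".

Put $t^*=\lfloor16\gamma^{-1}\log q\rfloor+1$. The main algorithm calls $\mathrm{Search}(R\mathbf 1,t^*)$ at the levels $a_m=(1+\gamma)^mF(\mathbf 1)$, for $m=0,1,\dots,M$ in this order, until it stops.

### 3.3 Convergence analysis

Let $H(\rho)=-\sum_e\rho(e)\log\rho(e)$ denote entropy.

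**Lemma 3.2.** *If $\mathrm{Search}(z,t)$ returns a distribution $\mu$, then $\mu$ is $a$-separating, $\mu[z]=1$ and $H(\mu)\ge t\gamma/16$. If it returns "empty", then no $x\in D$ satisfies both $r(x)\le z$ and $F(\lceil r(x)\rceil)\le a$.*

*Proof.* We use induction on $t$. For $t=0$ the claims follow from Step 1 and Lemma 2.2.

Let $t\ge1$ and $\mu=(\rho+\rho')/2$. By induction, $\rho$ and $\rho'$ are $a$-separating and supported below $z$, so the same holds for $\mu$. The distribution $\rho'$ is supported below some $c\in\mathcal C(\rho)$. By Lemma 3.1, the points with $\rho'(e)=0$ have $\rho$-mass at least $\gamma/8$.

Put $\psi(u)=-u\log u$. At a point with $\rho'(e)=0$,

$$\psi(\mu(e))=\tfrac12\psi(\rho(e))+\tfrac12\psi(\rho'(e))+\tfrac12\rho(e).$$

At every other point, concavity gives $\psi(\mu(e))\ge\frac12\psi(\rho(e))+\frac12\psi(\rho'(e))$. Summing over $V$,

$$H(\mu)\ge\tfrac12H(\rho)+\tfrac12H(\rho')+\gamma/16\ge t\gamma/16.$$

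An answer "empty" in Step 1 is clearly correct, and in Step 2 it is correct by induction. In Step 4 it is correct by induction and Lemma 3.1, since every grid point $y\le z$ with $F(y)\le a$ lies below some $c\wedge z$. $\square$

**Theorem 3.3.** *The algorithm stops and outputs a $(1+\epsilon)\alpha$-optimal point of (GMFP).*

*Proof.* Every distribution on $V$ has entropy at most $\log q<t^*\gamma/16$. So a call with $t=t^*$ never returns a distribution.

Let $x^*$ be optimal and $y^*=\lceil r(x^*)\rceil$. Since $F(\mathbf 1)\le F(y^*)\le RF(\mathbf 1)$, there is a least $m\le M$ with $a_m\ge F(y^*)$, and $a_m\le(1+\gamma)^2F(r(x^*))$. By Lemma 3.2, the call at level $a_m$ cannot return "empty". The algorithm therefore stops at this level or an earlier one. Its output $x$ satisfies

$$F(r(x))\le\frac{(1+\gamma)\alpha a_m}{1-\gamma}\le(1+\epsilon)\alpha F(r(x^*)),$$

by (2.1). $\square$

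## 4 Computational Complexity Analysis

We now show that $h$ bounds the work of the algorithm from above and the difficulty of the problem from below.

### 4.1 Upper bound

**Theorem 4.1.** *The numbers of linear programs, oracle calls and other arithmetic operations used by the algorithm are at most*

$$2^{O((h+1)\Lambda^2/\epsilon^2)},$$

*with an absolute implied constant. The box number $N_F((1+\epsilon)\alpha)$ satisfies the same bound.*

*Proof.* By Lemma 3.1, a call with parameter $t\ge1$ makes at most $q^{d+1}$ calls with parameter $t-1$. Each of the $M+1$ levels therefore causes at most $2q^{(d+1)t^*}$ calls. Each call solves one linear program and does $q^{O(d+1)}$ other work. The first claim follows from

$$d+1\le32(h+1)/\gamma,\qquad t^*\le17\gamma^{-1}\log q,\qquad\gamma\ge\epsilon/7.$$

For the second claim, replace Step 1 by the following rule: if $F(z)\le\bar a/(1-\gamma)$, record $z$ and return "empty". The proof of Lemma 3.2 still applies. The answer "empty" now means that every grid point $y\le z$ with $F(y)\le a$ lies below a recorded point.

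Given $a'>0$, run $\mathrm{Search}(R\mathbf 1,t^*)$ at the level $a=(1+\gamma)a'$. It returns "empty", so the recorded boxes cover $\{y\in\Omega:F(y)\le a'\}$. By (2.1), every recorded point has $F(z)\le(1+\epsilon)\alpha a'$. Each call records at most one point. $\square$

### 4.2 Lower bound

The next three lemmas do not involve $F$, and they hold whenever $1/\gamma$ is a positive integer. We encode $z\in\Gamma$ by the bits $\xi_{iv}(z)=[z_i\ge\tau_v]$, for $1\le i\le p$ and $1\le v\le M$. A *monotone circuit* has constants and two-input AND and OR gates. All polynomial time bounds in this subsection may also depend polynomially on $p$, $M$ and $1/\gamma$.

**Lemma 4.2.** *Let $\Psi$ be a monotone circuit that accepts $R\mathbf 1$. One can construct in polynomial time an instance with $r(D)\subseteq\Omega$ and the following properties.*

*(a) If $\Psi$ accepts $y\in\Gamma$, then $r(x)\le y$ for some $x\in D$.*

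*(b) From any rational $x\in D$ one can compute in polynomial time a point $z(x)\in\Gamma$ that is accepted by $\Psi$ and satisfies $z(x)\le(1+\gamma)r(x)$.*

*Proof.* Number the gates $1,\dots,G$ in topological order, with the output last. Introduce a variable in $[0,1]$ for every input and every gate, and denote the input variables by $x_{iv}$. For a gate variable $u$ with predecessors $u',u''$, impose $u\le u'$ and $u\le u''$ at an AND gate, and $u\le u'+u''$ at an OR gate. Fix the constants at their values and the output at 1. This defines $D$.

With $x_{i0}=1$ and $Q=2^{G+2}/\gamma$, put

$$r_i(x)=\frac{\sum_{v=0}^M\tau_vQ^vx_{iv}}{\sum_{v=0}^MQ^vx_{iv}}.$$

This is a weighted average of the $\tau_v$, so it lies in $[1,R]$. Evaluating $\Psi$ on an accepted $y$ gives a 0–1 point of $D$ with $r(x)\le y$. This proves (a) and shows that $D$ is nonempty.

For (b), let $z_i(x)=\tau_v$ for the largest $v$ with $x_{iv}\ge2^{-G}$. Every input whose variable is at least $2^{-G}$ is then true at $z(x)$. By induction on $g$, gate $g$ is true at $z(x)$ whenever its variable is at least $2^{g-G}$. Hence $\Psi$ accepts $z(x)$.

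In the average $r_i(x)$, the indices below $v$ have relative weight at most $2Q^{v-1}/(Q^v2^{-G})=\gamma/2$. Thus $r_i(x)\ge(1-\gamma/2)z_i(x)\ge z_i(x)/(1+\gamma)$. $\square$

Next consider a complete $\Delta$-ary tree of depth $K$, where $\Delta\ge2$ is a power of two. Each node $u$ other than the root has a label $Y(u)\in\Gamma$, and some leaves are *accepting*. The labels and the acceptance test are computed by Boolean circuits from the address of the node. For $z\in\Gamma$, let $S_0(z)$ consist of the root, and put

$$S_t(z)=\{u:\ u\text{ is a child of a node of }S_{t-1}(z),\ Y(u)\le z\}.$$

**Lemma 4.3.** *Given an integer $\ell\ge1$, one can construct a monotone circuit $\Psi$, in time polynomial in $K,\Delta,\ell$ and the sizes of the given circuits, with the following properties.*

*(a) If $S_K(z)$ contains an accepting leaf, then $\Psi$ accepts $z$.*

*(b) If $|S_t(z)|\le\ell$ for all $t$ and $\Psi$ accepts $z$, then $S_K(z)$ contains an accepting leaf.*

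*Proof.* Write the nodes of each depth as binary strings of length $w=K\log\Delta$, padded with zeros. Choose a prime $\pi>w\ell^2$ of size $O(w\ell^2)$. For $\beta\in\mathbb F_\pi$, put $\eta_\beta(u)=\sum_iu_i\beta^{i-1}$. Two distinct strings have the same value for fewer than $w$ choices of $\beta$. So on any set of at most $\ell$ strings, some $\eta_\beta$ is injective.

Let $\mathrm{lit}(u)\in\{0,1\}^{2w}$ list the bits of $u$ and their negations. To a set $S$ of strings associate the table

$$T(S)_{\beta\omega}=\bigvee\{\mathrm{lit}(u):u\in S,\ \eta_\beta(u)=\omega\}\qquad(\beta,\omega\in\mathbb F_\pi),$$

where the OR is bitwise and an empty OR is zero.

Let $\chi(u,z)$ be a predicate given by a circuit in $u$ and $\xi(z)$, in which no negation is applied to a wire that depends on $z$. Push the negations down to the bits of $u$, and take the AND of the result with the OR of all $2w$ literal inputs. This gives a monotone circuit $\hat\chi$ with

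$$\hat\chi(\mathrm{lit}(u),\xi(z))=\chi(u,z),\qquad\hat\chi(0,\xi(z))=0.$$

Define the monotone circuit

$$\mathrm{Ex}_\chi(T,z)=\bigwedge_\beta\bigvee_\omega\hat\chi(T_{\beta\omega},\xi(z)).$$

It has two properties.

(i) If $T\ge T(S)$ and some $u\in S$ satisfies $\chi(u,z)$, then $\mathrm{Ex}_\chi(T,z)=1$. Indeed, for each $\beta$ take $\omega=\eta_\beta(u)$ and use monotonicity.

(ii) If $|S|\le\ell$ and $\mathrm{Ex}_\chi(T(S),z)=1$, then some $u\in S$ satisfies $\chi(u,z)$. Indeed, if $\eta_\beta$ is injective on $S$, then every entry $T(S)_{\beta\omega}$ is zero or equals $\mathrm{lit}(u)$ for some $u\in S$.

A bit of $T(S_t(z))$ states that some $u\in S_{t-1}(z)$ has a child $u'$ with a prescribed hash value, a prescribed true literal, and $Y(u')\le z$. The last condition is

$$\bigwedge_{i,v}\big(\neg\xi_{iv}(Y(u'))\vee\xi_{iv}(z)\big).$$

So the bit has the form "some $u\in S_{t-1}(z)$ satisfies $\chi(u,z)$", for a predicate $\chi$ of the permitted kind and of polynomial size.

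Let $T_0$ be the constant table of the root. Compute each bit of $T_t$ as the corresponding $\mathrm{Ex}_\chi(T_{t-1},z)$. By (i) and induction, $T_t\ge T(S_t(z))$ always. By (ii), equality holds for all $t$ when all the sets $S_t(z)$ have size at most $\ell$. Finally, let $\Psi=\mathrm{Ex}_\chi(T_K,z)$, where $\chi$ is the acceptance test. Properties (i) and (ii) give (a) and (b). The construction uses $O(Kw\pi^4)$ circuits $\hat\chi$. $\square$

We now label the tree at random.

**Lemma 4.4.** *Let $b,c,K$ be positive integers and $\Delta=2^{b+c}$. Let $\mathcal A,\mathcal B\subseteq\Gamma$, with $\mathcal A$ closed downward. Let $Y\in\Gamma$ be a random point produced by a given circuit from uniform random bits. Suppose that*

$$\Pr[Y\le z]\le\frac1{8\Delta}\quad(z\in\mathcal B),\qquad\Pr[Y_1\vee\dots\vee Y_{2K}\in\mathcal A]\ge2^{-(c-1)K},\tag{4.1}$$

*where the $Y_i$ are independent copies of $Y$. From a Boolean circuit $C$ with $bK$ inputs one can construct an instance, together with a map $x\mapsto z(x)\in\Gamma$ satisfying $z(x)\le(1+\gamma)r(x)$, such that the following hold.*

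*(a) If $C$ is satisfiable, then with probability at least $1/2$ there are $x\in D$ and $y\in\mathcal A$ with $r(x)\le y$.*

*(b) With probability at least $7/8$, a satisfying assignment of $C$ can be recovered from every rational $x\in D$ with $z(x)\in\mathcal B$.*

*The randomized construction and the recovery take time polynomial in $K$, $\Delta$ and the lengths of their inputs. Neither uses $\mathcal A$ or $\mathcal B$.*

*Proof.* Index the children of each node by $b$ message bits and $c$ auxiliary bits. A leaf is accepting if its $bK$ message bits satisfy $C$.

Put $\ell=pM+K+3$. Give the nodes $(K\ell\Delta)$-wise independent labels, each distributed as $Y$. To do this, evaluate a random polynomial of degree less than $K\ell\Delta$ at the addresses of the nodes, including their depths, and feed the values to the circuit for $Y$. We use a binary field whose elements have enough bits for both purposes. The labels are then computed by a circuit of polynomial size.

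Apply Lemma 4.3, and take the OR of the resulting circuit with $\bigwedge_i\xi_{iM}$, so that $R\mathbf 1$ is accepted. Then apply Lemma 4.2.

*Proof of (b).* Fix $z\in\mathcal B$. Compute $S_1(z),S_2(z),\dots$, and stop as soon as one of them has more than $\ell$ elements. This inspects at most $K\ell\Delta$ labels, so it behaves exactly as it would with independent labels. By (4.1), the conditional probability of stopping at any one depth is at most

$$\binom{\ell\Delta}{\ell}(8\Delta)^{-\ell}\le(e/8)^\ell\le2^{-\ell}.$$

Since $K|\Gamma|2^{-\ell}\le1/8$, with probability at least $7/8$ we have $|S_t(z)|\le\ell$ for all $t$ and all $z\in\mathcal B$.

Suppose this event occurs and $z(x)\in\mathcal B$. By (4.1), $R\mathbf 1\notin\mathcal B$. So $z(x)$ is accepted by the circuit of Lemma 4.3, and $S_K(z(x))$ contains an accepting leaf. Computing the sets $S_t(z(x))$ finds it.

*Proof of (a).* Put $\theta=2^{c-1}$. For a sequence $\mathbf w$ of at most $2K$ grid points, let $g(\mathbf w)$ be the probability that their join with $2K-|\mathbf w|$ independent copies of $Y$ lies in $\mathcal A$. Choose a shortest $\mathbf w$ that maximizes $\theta^{-|\mathbf w|}g(\mathbf w)$. Since $g(\emptyset)\ge\theta^{-K}$ and $g\le1$, we have $|\mathbf w|\le K$ and $g(\mathbf w)>0$. By maximality,

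$$g(\mathbf w\mathbf u)\le\theta^{|\mathbf u|}g(\mathbf w)\qquad\text{for every sequence }\mathbf u\text{ with }|\mathbf u|\le K.\tag{4.2}$$

Fix a satisfying assignment of $C$. The leaves that carry it are the leaves of a $2^c$-ary subtree of depth $K$. Let $X$ be the sum of $g(\mathbf w\mathbf u)$ over these leaves, where $\mathbf u$ is the sequence of labels on the path to the leaf. Then $\mathbb EX=2^{cK}g(\mathbf w)$.

At most $2^{c(2K-j)}$ ordered pairs of these paths share exactly $j$ labelled nodes. Condition on the shared labels $\mathbf u$. The two terms of such a pair are then independent, each with mean $g(\mathbf w\mathbf u)$. By (4.2), their product has expectation

$$\mathbb E\big[g(\mathbf w\mathbf u)^2\big]\le\theta^jg(\mathbf w)^2.$$

It follows that

$$\mathbb EX^2\le(\mathbb EX)^2\sum_{j=0}^K2^{-j}\le2(\mathbb EX)^2.$$

By the Cauchy–Schwarz inequality, $X>0$ with probability at least $1/2$. In that case, because $\mathcal A$ is closed downward, the join $y$ of the labels on one of these paths belongs to $\mathcal A$. The leaf of that path is accepting and lies in $S_K(y)$. Lemmas 4.3(a) and 4.2(a) give $x\in D$ with $r(x)\le y$. $\square$

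**Theorem 4.5.** *Let $F$ be admissible and $h=h(F,\alpha,\epsilon)\ge1$. There is an advice string of length polynomial in $p$, $\log R$ and $1/\epsilon$ with the following property. Given this string and a Boolean circuit $C$ with $h$ inputs, one can construct an instance of (GMFP) in randomized time polynomial in $p$, $\log R$, $1/\epsilon$ and the size of $C$. If $C$ is satisfiable, then with probability at least $3/8$, every rational $\alpha$-optimal point for the objective $F$ yields a satisfying assignment in polynomial time. The degrees of all these polynomials are absolute constants.*

*Proof.* Take $a$ and $\rho$ as in Definition 2.1. Round the probability of every $e\ne\mathbf 1$ down to a multiple of $2^{-\lceil\log(4q/\gamma)\rceil}$, and move the lost mass to $\mathbf 1$. Call the result $\tilde\rho$. It forms the advice, together with $p$, $R$ and $\gamma$.

Moving mass to $\mathbf 1$ does not decrease any $P_k(\mathbf 1)$. The mass moved is at most $\gamma/4$, so $\tilde\rho[z]\le1-3\gamma/4$ whenever $F(z)\le\bar a$.

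Let $Y$ be the join of $16/\gamma$ independent samples from $\tilde\rho$. We apply Lemma 4.4 with $b=1$, $c=9$, $K=h$ and

$$\mathcal A=\{y\in\Gamma:F(y)\le a\},\qquad\mathcal B=\{z\in\Gamma:F(z)\le\bar a\}.$$

For $z\in\mathcal B$,

$$\Pr[Y\le z]\le(1-3\gamma/4)^{16/\gamma}\le e^{-12}<2^{-13}=\frac1{8\Delta}.$$

Since $32h/\gamma\le d$ and $\sigma\ge4^{-\gamma/8}$,

$$\Pr[Y_1\vee\dots\vee Y_{2h}\in\mathcal A]\ge\sigma^{32h/\gamma}\ge2^{-8h}.$$

Thus (4.1) holds.

If $C$ is satisfiable, both events of Lemma 4.4 occur with probability at least $3/8$. The optimal value is then at most $a$. An $\alpha$-optimal point $x$ has $F(r(x))\le\alpha a$, so (A2) gives $F(z(x))\le\bar a$. Hence $z(x)\in\mathcal B$, and $x$ yields a satisfying assignment. $\square$

## 5 Optimality of the Algorithm

In this section $(F_p)$ is any sequence of admissible objectives on $[1,R_p]^p$ with $R_p\le2^p$. Competing algorithms may be designed for this sequence. They may be randomized with bounded error, and they may be nonuniform, that is, use advice depending on $p$.

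We use the following nonuniform version of the exponential time hypothesis [15].

**(H)** There is $\delta>0$ such that, for all sufficiently large $n$, no Boolean circuit of size $2^{\delta n}$ decides the satisfiability of 3-CNF formulas in $n$ variables.

We also use a standard conversion. Suppose that a randomized procedure of running time $\Theta$ finds a satisfying assignment of each satisfiable formula with probability bounded below by a positive constant. There are $2^{O(n^3)}$ formulas. After $O(n^3)$ repetitions, one choice of the random bits works for all of them. Satisfiability is then decided by a circuit of size $(n\Theta)^{O(1)}$.

**Theorem 5.1.** *Assume (H), fix $0<\epsilon\le1$, and let $\alpha_p>1$. Suppose that some algorithm finds $\alpha_p$-optimal points for $F_p$ in time $T(p)L^{O(1)}$, where $T(p)\ge1$. Then the algorithm of Section 3 finds $(1+\epsilon)\alpha_p$-optimal points for $F_p$ with*

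$$(pT(p))^{O(\log^2p)}$$

*linear programs, oracle calls and other arithmetic operations. The box number $N_{F_p}((1+\epsilon)\alpha_p)$ satisfies the same bound.*

*Proof.* Let $h=h(F_p,\alpha_p,\epsilon)$. By Theorem 2.3, $h\le pM=O(p^2)$. If $h\ge1$, Theorem 4.5 turns a 3-CNF formula in $h$ variables into an instance of length $p^{O(1)}$. The assumed algorithm then gives circuits of size $(pT(p))^{O(1)}$ for these formulas. By (H), $h=O(\log(pT(p)))$. Since $\Lambda=O(\log p)$, Theorems 3.3 and 4.1 complete the proof. $\square$

A *quasi-polynomial approximation scheme* is a family of algorithms, one for each fixed $\alpha>1$, that find $\alpha$-optimal points in time $2^{(\log p)^{O(1)}}L^{O(1)}$.

**Corollary 5.2.** *(a) Assume (H), and suppose that the oracle for $F_p$ runs in polynomial time and has rational answers. Then $(F_p)$ has a quasi-polynomial approximation scheme if and only if $\log N_{F_p}(\alpha)\le(\log p)^{O(1)}$ for every fixed $\alpha>1$. In that case the algorithm of Section 3 is such a scheme.*

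*(b) Suppose that $\log N_{F_p}((1+\epsilon)\alpha_p)\ge p^\theta$ for all large $p$, where $\alpha_p>1$ and $\epsilon,\theta\in(0,1]$ are fixed. Then no polynomial-time algorithm finds $\alpha_p$-optimal points, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* In (a), necessity follows from Theorem 5.1. For sufficiency, choose rational $\alpha'>1$ and $\epsilon$ with $(1+\epsilon)\alpha'\le\alpha$, and apply Theorems 2.3, 3.3 and 4.1 with $\alpha'$. The numbers that occur have polynomial length, because every distribution is an average of at most $2^{t^*}=p^{O(1)}$ distributions $\rho^z$.

In (b), Theorem 4.1 gives $h\ge p^{\theta/2}$ for large $p$. For a formula in $n$ variables, take $p=\lceil n^{2/\theta}\rceil$, add unused variables, and apply Theorem 4.5. $\square$

For polynomial time, the loss in the exponent can be exchanged for a constant loss in the approximation factor. Define

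$$\alpha^*(F_p)=\inf\{\alpha>1:\ N_{F_p}(\alpha)\le p^4\}.$$

This is finite, since (A2) gives $N_{F_p}(R_p)=1$.

**Theorem 5.3.** *(a) There is a list of at most $(p+1)p^4$ points $z$, depending only on $F_p$, such that solving the systems $\mathrm{LP}(z)$ finds an $8\alpha^*(F_p)$-optimal point of every instance.*

*(b) Assume (H). For every algorithm that runs in time $L^\mu$, and for all large $p$, its worst-case approximation factor for $F_p$ is at least $\alpha^*(F_p)/(16K)$. The constant $K$ depends only on $\mu$ and $\delta$.*

*Proof.* Write $F=F_p$ and $\alpha^*=\alpha^*(F)$. We use the grid with $\gamma=1$, so that $M\le p$ and $|\Gamma|\le2^{p^2}$.

(a) For each level $a=2^mF(\mathbf 1)$, $0\le m\le M$, take a cover by at most $p^4$ boxes with factor $2\alpha^*$, and round their corners up to the grid. Test these points in order of increasing $m$, and return the first feasible solution found. Some level lies between the optimal value and twice that value. The resulting factor is at most $2\cdot2\cdot2\alpha^*$.

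(b) We may assume $\alpha^*>2$. Put $\alpha=\alpha^*/2$. There is a level $a$ at which $p^4$ boxes do not suffice for the factor $\alpha$. Put

$$\mathcal A_0=\{\lceil y\rceil:y\in\Omega,\ F(y)\le a\},\qquad\mathcal B=\{z\in\Gamma:F(z)\le\alpha a\}.$$

Some nonempty $U\subseteq\mathcal A_0$ has the property that every $z\in\mathcal B$ lies above less than a $p^{-2}$ fraction of $U$. Otherwise, $p^4$ greedy choices from $\mathcal B$ would leave at most $|\Gamma|e^{-p^2}<1$ points of $\mathcal A_0$ uncovered.

Draw a list of $W$ independent uniform points of $U$, where $W$ is a power of two with $p^4\le W<2p^4$. By Chernoff's bound, a fixed $z\in\mathcal B$ lies above $8W/p^2$ or more of them with probability at most $(e/8)^{8W/p^2}\le2^{-8p^2}$. By the union bound, we can fix a list whose uniformly random member $Y$ satisfies $\Pr[Y\le z]\le8/p^2$ for all $z\in\mathcal B$.

By (A1), $F(y\vee y')\le F(y)+F(y')$. Also $F\le2a$ on $\mathcal A_0$. So the join of any $2K$ members of the list belongs to $\mathcal A=\{y\in\Gamma:F(y)\le4Ka\}$. For $p\ge128$, condition (4.1) therefore holds with $b=\lfloor\log p\rfloor$ and $c=1$.

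Suppose that the algorithm has factor less than $\alpha^*/(16K)=\alpha/(8K)$. Apply Lemma 4.4 to a satisfiable formula. When both of its events occur, the algorithm returns $x$ with $F(r(x))\le\alpha a/2$. Then $z(x)\in\mathcal B$, and we obtain a satisfying assignment.

This gives circuits of size $(Kp)^{O(\mu+1)}$, with an absolute implied constant, for formulas in $K\lfloor\log p\rfloor$ variables. If $K$ is large enough in terms of $\mu$ and $\delta$, this contradicts (H) for all large $p$. $\square$

Finally we return to the minimax problem itself. Let $F_p$ be a monotone norm whose coordinates are scaled so that each unit vector has norm 1. Put $\kappa_p=F_p(\mathbf 1)\le p$.

**Corollary 5.4.** *A minimizer of $\max_ir_i(x)$ is $\kappa_p$-optimal for $F_p$. Under (H), every polynomial-time algorithm for $F_p$ has approximation factor $\Omega(\kappa_p/\log p)$, already for $R_p=p$.*

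*Proof.* The first claim follows from $\max_iy_i\le F_p(y)\le\kappa_p\max_iy_i$.

For the second, put $k=\lfloor4\log p\rfloor+1$ and draw $k$ samples from $\rho^{p\mathbf 1}$. Their join has norm at most $a=(k+1)p$. By Lemma 2.2, a point $z$ with $F_p(z)\le p\kappa_p/2$ lies above this join with probability at most $2^{-k}<p^{-4}$. So $p^4$ such points cannot cover the level set of $a$. Hence $\alpha^*(F_p)\ge\kappa_p/(2k+2)$, and Theorem 5.3(b) applies. $\square$

## 6 Conclusion

For every admissible objective, one parameter bounds the size of an image space search and measures a satisfiability problem that the objective can encode. Under (H), and for ratios in $[1,2^p]$, the number of boxes needed to cover the level sets therefore determines the complexity of (GMFP), up to a factor $1+\epsilon$ in accuracy and a factor $O(\log^2p)$ in the exponent. The minimax linear fractional program is the case of a single box.

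The results have three limits. We do not know whether the factor $\log^2p$ in Theorem 5.1 can be reduced. The reduction needs advice depending on $F$, which is why the hypothesis is nonuniform. The denominators in the hard instances vary over an exponentially large range, so the lower bounds do not cover well-conditioned instances. The algorithm was designed for its worst-case guarantee and has not been tested numerically.
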